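# MINIMAX RATES FOR HIGH DIMENSIONAL GAUSSIAN COPULA GRAPHICAL MODELS WITH CONTAMINATED DATA

Claude

*Autonomous unpublished manuscript*

Liu, Han, Yuan, Lafferty and Wasserman (2012) proved that a sparse nonparanormal precision matrix can be estimated from ranks at the Gaussian rate. We extend this theorem to data in which an adversary has replaced a fraction $\varepsilon$ of the observations and a further fraction $\eta$ of the values of every variable. For graphs of degree $M$, a new rank-based estimator has spectral norm error of order $M\sqrt{\log d/n}+\varepsilon+\eta\sqrt{M\log(e/\eta)}$. The original plug-in method can have a bias of order $M(\varepsilon+\eta)$. We obtain rates in every $\ell_q$-operator norm, together with lower bounds that already hold for Gaussian data. The bounds match up to constants for every $q$ when $\eta=0$, and under both kinds of contamination when $q\in\{1,\infty\}$. In the remaining cases they differ by at most $\sqrt{\log(e/\eta)}$, in the last term only. We also bound the number of misidentified edges and give a polynomial time estimator with somewhat weaker rates.

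## 1. Introduction

We study the estimation of a high dimensional undirected graph from data that are neither Gaussian nor clean. The graph records the conditional independences among the coordinates of a random vector $X\in\mathbb R^d$. It is to be learned from $n$ observations, with $d$ possibly much larger than $n$.

For Gaussian $X$ the graph is the support of the precision matrix. This matrix can be estimated by the graphical lasso (Yuan and Lin, 2007), the graphical Dantzig selector (Yuan, 2010) or CLIME (Cai, Liu and Luo, 2011). The nonparanormal model of Liu, Lafferty and Wasserman (2009) allows an unknown increasing transformation of each coordinate.

The main theorem of Liu et al. (2012, Theorem 4.3) says that this flexibility does not affect the rate. Their nonparanormal SKEPTIC feeds a transformed Kendall or Spearman matrix to one of the Gaussian procedures. For degree $M$ it has error of order $M\sqrt{\log d/n}$ in every $\ell_q$-operator norm (their Theorem 4.4). Xue and Zou (2012) obtained similar results independently. Later work on clean data gave spectral bounds for rank correlation matrices (Mitra and Zhang, 2014; Wegkamp and Zhao, 2016), confidence intervals (Barber and Kolar, 2018) and optimal rates for normal scores (Zhao, 2026).

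The second aim of the SKEPTIC is robustness, which Liu et al. (2012) examine by simulation. They corrupt either whole observations (*rowwise* contamination, at level $\varepsilon$) or single entries (*cellwise* contamination, at level $\eta$). Here the theory is less complete.

- Loh and Tan (2018) show that the entrywise error of rank correlations grows linearly with the contamination level. In operator norm, bounds of this kind lead to an additional error $M(\varepsilon+\eta)$.
- For Gaussian data under Huber's rowwise model, Gao (2020) shows that the minimax rate in the $\ell_1$-operator norm is $M\sqrt{\log d/n}+\sqrt M\,\varepsilon$. His estimator uses linear regressions among the observed variables, which are not available when the margins are unknown.

In this paper we construct a rank-based estimator such that, on the parameter class of Liu et al. (2012) and under both kinds of adversarial contamination at once,

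$$
\|\widehat\Omega-\Omega^0\|_q\lesssim M\sqrt{\frac{\log d}{n}}+M^{\gamma}\varepsilon+M^{1/2+\gamma}\,\eta\Big(\log\frac e\eta\Big)^{1/2-\gamma},\qquad \gamma=\Big|\frac1q-\frac12\Big|. \tag{1.1}
$$

On clean data this is their rate. For $q=1$ it extends Gao's rate to unknown margins and cellwise outliers. For $q=2$ it reduces the rowwise term from $M\varepsilon$, or from $\sqrt M\varepsilon$ in the Gaussian case, to $\varepsilon$. It also reduces the factor $M$ in the cellwise term to $\sqrt{M\log(e/\eta)}$. Apart from the logarithm in its last term, (1.1) cannot be improved even for Gaussian data.

The main step is a bound on the estimated correlation matrix that holds simultaneously over all sets of edges. In squared Frobenius norm, sampling error is paid once per edge, cellwise contamination once per vertex, and rowwise contamination once in total. Two convex programs then carry this bound over to the precision matrix.

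Several ingredients come from related work. The estimator is a minimum distance estimator (Donoho and Liu, 1988). Its analysis uses resilience (Steinhardt, Charikar and Valiant, 2018) and trigonometric test functions, which Bahmani (2021) used for robust mean estimation. Dimension-free Frobenius bounds under rowwise contamination are known for Gaussian data when $n\gtrsim d^2$ (Diakonikolas et al., 2016). Our smoothing of Gaussian signs follows Barber and Kolar (2018). The polynomial time version uses the sum-of-squares method of Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018), with entrywise control of moments as in Diakonikolas et al. (2022).

Section 2 describes the model and shows that the SKEPTIC does not attain (1.1). Section 3 defines the estimators, Section 4 gives their properties, and Section 5 discusses what remains open. The longer proofs are in the appendix.

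## 2. Background

### 2.1. Notation

For a matrix $A$, we write $\|A\|_q$ for the $\ell_q$-operator norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_{\max}=\max|A_{jk}|$ and $|A|_1=\sum|A_{jk}|$. The $j$th row is $A_j$, the entrywise product is $A\circ B$, and $\deg(A)$ is the largest number of nonzero entries in a row.

An *edge set* $J$ is a symmetric set of ordered pairs $(j,k)$ with $j\ne k$. It involves $v(J)\le|J|$ vertices. The matrix $A_J$ is $A$ with the entries outside $J$ set to zero.

Throughout, $n,d\ge2$ and

$$
\delta=\sqrt{\log d/n},\qquad \gamma=|1/q-1/2|,\qquad \ell=\sqrt{\log(e/\eta)}.
$$

Terms containing the factor $\eta$ are zero when $\eta=0$. Positive constants $C,c$ may change from line to line. They depend only on the parameters $\kappa,\tau,p$ introduced below.

### 2.2. The Contaminated Nonparanormal Model

**Definition 2.1.** We write $X\sim NPN_d(f,\Sigma^0)$ if $\Sigma^0$ is a correlation matrix, $f_1,\dots,f_d$ are increasing, and $(f_1(X_1),\dots,f_d(X_d))\sim N_d(0,\Sigma^0)$.

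The graph is the off-diagonal support of $\Omega^0=(\Sigma^0)^{-1}$. Fix $\kappa,\tau>1$, and let $\mathcal S_\tau$ be the set of correlation matrices with eigenvalues in $[1/\tau,\tau]$. The class used by Liu et al. (2012) is

$$
\mathcal M_1(\kappa,\tau,M)=\{\Omega:\ \Omega^{-1}\in\mathcal S_\tau,\ \|\Omega\|_1\le\kappa,\ \deg(\Omega)\le M\}.
$$

**Definition 2.2.** Let $x^1,\dots,x^n$ be independent copies of $X$, arranged as the rows of a matrix. An *$(\varepsilon,\eta)$-contamination* $\tilde x^1,\dots,\tilde x^n$ is obtained by replacing at most $\varepsilon n$ rows and at most $\eta n$ further entries in each column. The positions and the new values may depend on the whole sample.

We always assume $0\le\varepsilon\le1/50$ and $0\le\eta\le1$. Cellwise contamination was studied by Alqallaf et al. (2009), and its adversarial form by Liu, Park, Rekatsinas and Tzamos (2021). When $d$ is large it may leave no observation intact.

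### 2.3. The SKEPTIC under Contamination

Let $\widehat S^K$ be the entrywise sine of $\pi/2$ times the matrix of Kendall's tau statistics.

**Proposition 2.1.** *Let $2\le M\le d$, $\varepsilon n\ge1$ and $M\varepsilon\le c$. There are $\Omega'\in\mathcal M_1(\kappa,\tau,M)$ with $\|\Omega'-I\|_2\ge cM\varepsilon$ and an $(\varepsilon,0)$-contamination of a sample from $N_d(0,I)$ such that $\|\widehat S^K-(\Omega')^{-1}\|_{\max}\le C\delta$ with probability at least $1-1/d$.*

The analysis of Liu et al. (2012) rests on the fact that the Gaussian procedure has error $O(M\delta)$ whenever its input is entrywise within $C\delta$ of the true correlation matrix. In Proposition 2.1 any such procedure estimates $\Omega'$ instead of $I$, so its error is at least $cM\varepsilon-O(M\delta)$. An $(\varepsilon,0)$-contamination is also a $(0,\varepsilon)$-contamination, so the same holds for cellwise outliers.

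## 3. The Repaired SKEPTIC

Let $m=\lfloor n/2\rfloor$, so that $n\le3m$. We use the data only through the matrix $\widetilde Y\in\{\pm1\}^{m\times d}$ with rows

$$
\tilde y^i=\operatorname{sign}(\tilde x^{2i}-\tilde x^{2i-1}),\qquad \operatorname{sign}(0)=1.
$$

This matrix is a function of the ranks. Let $Y^0$ be the same matrix computed from the clean sample.

Write $\mathbb E_\Sigma$ for expectation over $y=\operatorname{sign}(Z)$ with $Z\sim N_d(0,\Sigma)$. The rows of $Y^0$ are independent and have this law with $\Sigma=\Sigma^0$. The classical identity behind the SKEPTIC is

$$
\Sigma=\sin\big(\tfrac\pi2T\big)\ \text{entrywise},\qquad T=\mathbb E_\Sigma\, yy^T. \tag{3.1}
$$

Call $Y\in\{\pm1\}^{m\times d}$ an *$(\varepsilon,\eta)$-repair* if, outside some set of at most $\varepsilon n$ rows, it differs from $\widetilde Y$ in at most $\eta n$ entries of each column. In particular, $Y^0$ is a repair. For $Y$ with rows $y^i$, define

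$$
\rho(Y,\Sigma)=\max_{\varphi\in\{\sin,\ (\cdot)_+\}}\ \sup_{|N|_1\le3d}\ \frac{\big|\frac1m\sum_i\varphi(y^{iT}Ny^i)-\mathbb E_\Sigma\,\varphi(y^TNy)\big|}{1+|N|_1},
$$

where $N$ ranges over real $d\times d$ matrices. We choose $(\widehat Y,\widehat S)$ to minimize $\rho(Y,\Sigma)$ over all repairs $Y$ and all $\Sigma\in\mathcal S_\tau$. The minimum exists by compactness, and $\widehat S$ is our estimate of $\Sigma^0$.

### 3.1. Estimating Sparse Precision Matrices and Graphs

The tolerance in CLIME is an entrywise ball. We replace it by a set shaped like the error of $\widehat S$. For $r=(r_1,r_2,r_3,r_4)\ge0$, let $\mathcal E=\mathcal E(r)$ consist of all sums $E+A+B^T+H$ with

$$
\|E\|_{\max}\le r_1,\qquad \|A\|_{\max},\|B\|_{\max}\le r_2,\qquad \max_j\|A_j\|_2,\ \max_j\|B_j\|_2\le r_3,\qquad \|H\|_F\le r_4.
$$

The procedure has two steps.

- **Inversion.** Find a symmetric $\widetilde\Omega$ such that
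$$
\|\widetilde\Omega\|_1\le\kappa,\qquad \widehat S\widetilde\Omega-I\in\kappa\mathcal E. \tag{3.2}
$$
If there is none, take $\widetilde\Omega=I$.

- **Sparsification.** Among symmetric $\Pi\in[0,1]^{d\times d}$ such that
$$
\widetilde\Omega-\Pi\circ\widetilde\Omega\in2\kappa^2\mathcal E, \tag{3.3}
$$
choose one whose largest row sum is smallest. Set $\widehat\Omega_{jk}=\widetilde\Omega_{jk}\,1\{\Pi_{jk}\ge1/2\}$.

Both steps are second-order cone programs, and neither uses $M$.

### 3.2. Computational Complexity

We do not know how to compute $\widehat S$ efficiently, so we also give a relaxation. Fix a power of two $p\ge2$. For polynomials, $P\preceq P'$ means that $P'-P$ is a sum of squares.

Introduce variables $z^i\in\{\pm1\}^d$ for the repaired rows and $s_i\in\{0,1\}$ for the exempt rows. The *budget polynomials* are

$$
\varepsilon n-\sum_is_i,\qquad \eta n-\sum_i(1-s_i)\frac{1-z^i_j\tilde y^i_j}{2}\quad(j=1,\dots,d).
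$$

We seek a linear functional $\widetilde{\mathbb E}$ on polynomial functions of $(z,s)$ of degree at most $8p$. It must satisfy $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}P^2\ge0$ and $\widetilde{\mathbb E}(P^2g)\ge0$ for each budget polynomial $g$, whenever the degrees permit. We also require

$$
\begin{aligned}
\widetilde{\mathbb E}\,\frac1m\sum_i(u\cdot z^i)^p&\preceq K\|u\|_2^p+\langle E_1,u^{\otimes p}\rangle,\\
\widetilde{\mathbb E}\,\frac1{m^2}\sum_{i,i'}\big(z^{iT}Nz^i-z^{i'T}Nz^{i'}\big)^p&\preceq K\|N\|_F^p+\langle E_2,N^{\otimes p}\rangle
\end{aligned}\tag{3.4}
$$

for some tensors $E_1,E_2$ with entries in $[-K\delta,K\delta]$. Here $K=K(p,\tau)$ is a large constant. The two lines are relations between polynomials in $u\in\mathbb R^d$ and in a symmetric matrix $N$ with zero diagonal.

This is a semidefinite feasibility problem of size $(nd)^{O(p)}$; we disregard numerical precision. From any solution we form

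$$
\widehat T=\widetilde{\mathbb E}\,\frac1m\sum_iz^iz^{iT},\qquad \widehat S^{(p)}=\sin\big(\tfrac\pi2\widehat T\big).
$$

## 4. Theoretical Properties

In the upper bounds below, probabilities refer to the clean sample. On the stated event, the conclusion holds for every $(\varepsilon,\eta)$-contamination.

### 4.1. Concentration of the Estimated Correlation Matrices

**Theorem 4.1.** *Let $\Sigma^0\in\mathcal S_\tau$. With probability at least $1-1/d$, every edge set $J$ satisfies*

$$
\|(\widehat S-\Sigma^0)_J\|_F\le C\Big(\delta\sqrt{|J|}+\eta\min\big\{\sqrt{|J|},\ \ell\sqrt{v(J)}\big\}+\varepsilon\Big). \tag{4.1}
$$

For the relaxation, put

$$
\varepsilon_p=\varepsilon^{1-1/p},\qquad \eta_p=\eta^{1-1/p},\qquad \delta_p=\delta+(\varepsilon+\eta)^{1-1/p}\delta^{1/p}.
$$

**Theorem 4.2.** *Let $\Sigma^0\in\mathcal S_\tau$. With probability at least $1-1/d$, the program of Section 3.2 is feasible, and every solution and every edge set $J$ satisfy*

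$$
\|(\widehat S^{(p)}-\Sigma^0)_J\|_F\le C\Big(\delta_p\sqrt{|J|}+\eta_p\sqrt{v(J)}+\varepsilon_p\Big).
$$

The next lemma links such bounds to the procedure of Section 3.1.

**Lemma 4.1.** *Let $\mathcal E=\mathcal E(r)$.*

*(a) Suppose that $\Delta$ is symmetric with zero diagonal and that every edge set satisfies*
$$
\|\Delta_J\|_F\le r_1\sqrt{|J|}+\min\{r_2\sqrt{|J|},\,r_3\sqrt{v(J)}\}+r_4 .
$$
*Then $\Delta\in4\mathcal E$.*

*(b) The set $\mathcal E$ is convex and is preserved by multiplying entries by arbitrary numbers in $[-1,1]$. If $\Omega$ is symmetric and $\|\Omega\|_1\le\kappa$, then $\Omega\mathcal E$ and $\mathcal E\Omega$ are contained in $\kappa\mathcal E$.*

*(c) If $D\in\mathcal E$ is symmetric and $\deg(D)\le s$, then*
$$
\|D\|_q\le sr_1+2s^{1/2+\gamma}r_2^{2\gamma}r_3^{1-2\gamma}+s^\gamma r_4,\qquad \|D\|_F\le\sqrt{ds}\,r_1+2\sqrt d\,r_3+r_4 .
$$

**Theorem 4.3 (Main Theorem).** *Let $\Omega^0\in\mathcal M_1(\kappa,\tau,M)$. Compute $\widehat\Omega$ from $\widehat S$ with $r=C_1(\delta,\eta,\eta\ell,\varepsilon)$, where $C_1=C_1(\tau)$ is sufficiently large. With probability at least $1-1/d$, the following statements hold.*

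*(i) For all $1\le q\le\infty$,*
$$
\|\widehat\Omega-\Omega^0\|_q\le C\big(M\delta+M^\gamma\varepsilon+M^{1/2+\gamma}\eta\,\ell^{1-2\gamma}\big). \tag{4.2}
$$

*(ii) $\|\widehat\Omega-\Omega^0\|_F\le C(\sqrt{dM}\,\delta+\varepsilon+\sqrt d\,\eta\ell)$.*

*(iii) Suppose that every edge has $|\Omega^0_{jk}|\ge\omega$, and select the pairs with $|\widehat\Omega_{jk}|>\omega/2$. If $\omega\ge C\delta$, at most $C(\varepsilon^2+d\eta^2\ell^2)/\omega^2$ pairs are misclassified. If $\omega\ge C(\delta+\eta)$, at most $C\varepsilon^2/\omega^2$ are. In particular, the graph is recovered exactly once $\omega$ exceeds a large multiple of $\delta+\eta+\varepsilon$.*

*The same statements hold for the polynomial time estimator based on $\widehat S^{(p)}$, with $(\delta,\varepsilon,\eta,\ell)$ replaced throughout by $(\delta_p,\varepsilon_p,\eta_p,1)$ and with constants that also depend on $p$.*

*Proof.* By Theorem 4.1 and Lemma 4.1(a), $\widehat S-\Sigma^0\in\mathcal E$. We now use Lemma 4.1(b) repeatedly. Since $\widehat S\Omega^0-I=(\widehat S-\Sigma^0)\Omega^0\in\kappa\mathcal E$, problem (3.2) is feasible. Any solution satisfies

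$$
\widetilde\Omega-\Omega^0=\Omega^0\big[(\Sigma^0-\widehat S)\widetilde\Omega+(\widehat S\widetilde\Omega-I)\big]\in2\kappa^2\mathcal E .
$$

Restricting this difference to the zeros of $\Omega^0$ shows that the indicator of the support of $\Omega^0$ satisfies (3.3). Hence $\Pi$ has row sums at most $M$, and $\deg(\widehat\Omega)\le2M$. Moreover,

$$
|\widehat\Omega_{jk}-\widetilde\Omega_{jk}|\le2(1-\Pi_{jk})|\widetilde\Omega_{jk}|,
$$

so $\widehat\Omega-\widetilde\Omega\in4\kappa^2\mathcal E$. Thus $D=\widehat\Omega-\Omega^0$ lies in $6\kappa^2\mathcal E$ and has degree at most $3M$. Lemma 4.1(c) gives (i) and (ii).

For (iii), write $D=E+A+B^T+H$. A misclassified pair has $|D_{jk}|\ge\omega/2$. If $\omega\ge C\delta$, the corresponding entry of $A+B^T+H$ has absolute value at least $\omega/4$. If $\omega\ge C(\delta+\eta)$, so does the entry of $H$. The Frobenius norms of these two matrices give the two counts.

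For $\widehat S^{(p)}$, start from Theorem 4.2 instead. □

In spectral norm, the parametric rate $M\delta$ therefore persists as long as $\varepsilon\lesssim M\delta$ and $\eta\ell\lesssim\sqrt M\delta$. The SKEPTIC needs $\varepsilon+\eta\lesssim\delta$. The polynomial time bound $M\delta_p+\varepsilon_p+\sqrt M\eta_p$ is $o(M(\varepsilon+\eta))$ whenever $\delta=o(\varepsilon+\eta)$ and $M(\varepsilon+\eta)^{2/p}\to\infty$.

If $M$ is given, the contamination levels need not be known.

**Corollary 4.1.** *For given $\kappa,\tau,M$ and $q$, there is a rank-based estimator, not depending on $(\varepsilon,\eta)$, that satisfies (4.2) for all $(\varepsilon,\eta)$ with probability at least $1-1/d$.*

**Remark 4.1.** With $\varepsilon=\eta=0$ and $|J|=2$, Theorem 4.1 gives $\|\widehat S-\Sigma^0\|_{\max}\le C\delta$. This is the only property of the input matrix used in Theorem 4.3 of Liu et al. (2012), so all of its conclusions hold for $\widehat S$. This entrywise bound needs no eigenvalue assumption. If we minimize $\rho$ over all correlation matrices, it follows from (3.1), Lemma A.2 and the identity $y_jy_k=2(y_jy_k)_+-1$.

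### 4.2. Minimax Lower Bounds

**Theorem 4.4.** *Let $M\ge2$, $M^3\le d$ and $M\log d\le\sqrt n$. Suppose that either $q=2$ and $\sqrt M\eta\le1$, or $1\le q\le\infty$ and $\sqrt M\varepsilon+M\eta\le1$. For every estimator $\widehat\Omega$, there are a Gaussian distribution with inverse correlation matrix $\Omega^0\in\mathcal M_1(\kappa,\tau,M)$ and an $(\varepsilon,\eta)$-contamination such that*

$$
\mathbb P\Big(\|\widehat\Omega-\Omega^0\|_q\ge c\big(M\delta+M^\gamma\varepsilon+M^{1/2+\gamma}\eta\big)\Big)\ge\frac18 .
$$

In this range, (4.2) is therefore the minimax rate of both the Gaussian and the nonparanormal model whenever $\eta=0$ or $q\in\{1,\infty\}$.

## 5. Conclusions and Discussion

The principle that unknown margins do not change the rate of estimation extends to contaminated data, up to one logarithmic factor. To attain the rate, our estimator checks the joint behavior of many signs rather than only their pairwise averages.

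Two questions remain open. We do not know whether the factor $\ell^{1-2\gamma}$ in (4.2) is needed for $1<q<\infty$. We also have not attained (4.2) in polynomial time. The relaxation loses a power $1/p$ of the contamination levels and replaces $\delta$ by $\delta_p$.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Proof of Proposition 2.1

In the first $b=\lfloor\varepsilon n\rfloor$ rows, overwrite coordinates $2,\dots,M$ by coordinate $1$. Take distinct $j,k\le M$. A pair of rows has expected Kendall kernel $1$, $\frac2\pi\arcsin\frac12=\frac13$ or $0$, according as two, one or none of them were changed. The expected Kendall statistic is therefore

$$
t=\frac{b(b-1)+\frac23b(n-b)}{n(n-1)}\in[\varepsilon/3,\ \varepsilon].
$$

For all other pairs of distinct variables it is zero.

Let $(\Omega')^{-1}$ have correlation $\sin(\pi t/2)$ within the first $M$ coordinates and agree with $I$ elsewhere. For small $M\varepsilon$, the matrix $\Omega'$ lies in the class. It has the eigenvalue $(1+(M-1)\sin(\pi t/2))^{-1}\le1-cM\varepsilon$.

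The rows remain independent, and changing one row moves a Kendall statistic by at most $4/n$. The bounded differences inequality and a union bound finish the proof. □

### A.2. Proof of Theorem 4.1

For a function $h$ on $\{\pm1\}^d$, put $\partial_jh(y)=y_j\{h(y)-h(y^{(j)})\}/2$, where $y^{(j)}$ is $y$ with its $j$th sign flipped.

For $\Sigma\in\mathcal S_\tau$, write $Z=W+\sqrt\lambda\,\xi$, where $\lambda=1/(2\tau)$ and where $W\sim N_d(0,\Sigma-\lambda I)$ and $\xi\sim N_d(0,I)$ are independent. Given $W$, the signs $y_j$ are independent with means $\mu(W_j)$, where $\mu(w)=2\Phi(w/\sqrt\lambda)-1$. Set $g_j=\mu'(W_j)$, so that $0<g_j\le C$.

**Lemma A.1.** *The following hold in every dimension.*

*(a) For $\Sigma\in\mathcal S_\tau$, $\mathbb E_\Sigma e^{u\cdot y}\le e^{C\|u\|_2^2}$.*

*(b) For $\Sigma\in\mathcal S_\tau$, $\operatorname{Var}_\Sigma h\le C\sum_j\mathbb E_\Sigma(\partial_jh)^2$.*

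*(c) Let $\Sigma_0,\Sigma_1\in\mathcal S_\tau$ and $\Delta=\Sigma_1-\Sigma_0$, and let $\mathbb E_t$ refer to $\Sigma_0+t\Delta\in\mathcal S_\tau$. Then*
$$
\mathbb E_1h-\mathbb E_0h=\frac12\int_0^1\mathbb E_t\sum_{j\ne k}\Delta_{jk}\,g_jg_k\,\partial_j\partial_kh(y)\,dt .
$$

*Proof.* Hoeffding's lemma gives
$$
\mathbb E(e^{u\cdot y}\mid W)\le\exp\Big(\|u\|_2^2/2+\sum_ju_j\mu(W_j)\Big).
$$
The sum has mean zero and is a $C\|u\|_2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration proves (a).

The function $G(w)=\mathbb E(h\mid W=w)$ is the multilinear extension of $h$ evaluated at $(\mu(w_j))_j$. Its first derivatives are $g_j\mathbb E(\partial_jh\mid W)$. Its mixed second derivatives are $g_jg_k\mathbb E(\partial_j\partial_kh\mid W)$.

For (b), bound $\operatorname{Var}(h\mid W)$ by the Efron–Stein inequality and $\operatorname{Var}G(W)$ by the Gaussian Poincaré inequality. For (c), use the Gaussian interpolation identity $\frac d{dt}\mathbb E_tG(W)=\frac12\mathbb E_t\langle\Delta,\nabla^2G(W)\rangle$ and the fact that $\Delta$ has zero diagonal. □

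**Lemma A.2.** *There is an absolute constant $C_0$ such that, for every correlation matrix $\Sigma^0$, we have $\rho(Y^0,\Sigma^0)\le C_0\delta$ with probability at least $1-1/d$.*

*Proof.* Fix $\varphi$ and $R\ge1$. Let $U_R$ be the supremum of the numerator in $\rho$ over $|N|_1\le R$. The function $\varphi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle, with Rademacher variables $\sigma_i$, give

$$
\mathbb EU_R\le4R\,\mathbb E\Big\|\frac1m\sum_i\sigma_iy^iy^{iT}\Big\|_{\max}\le4R\sqrt{\frac{2\log(2d^2)}m}.
$$

By bounded differences, $U_R\le\mathbb EU_R+R\sqrt{2t/m}$ except with probability $e^{-t}$. Take $t=\log(12d^2)$ and a union bound over both functions $\varphi$ and all powers of two $R\le6d$. Every admissible $N$ satisfies $|N|_1\le R\le2(1+|N|_1)$ for one such $R$. □

The rest of the argument is deterministic.

**Lemma A.3.** *Let $Y_0,Y_1$ be $(\varepsilon,\eta)$-repairs. Let $\Sigma_0,\Sigma_1\in\mathcal S_\tau$ satisfy $\rho(Y_0,\Sigma_0)\le C_0\delta$ and $\rho(Y_1,\Sigma_1)\le C_0\delta$. Then, for every edge set $J$, $\|(\Sigma_1-\Sigma_0)_J\|_F$ is at most the right side of (4.1).*

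*Proof.* Outside a set of at most $6\varepsilon m$ *bad* rows, $Y_0$ and $Y_1$ differ in at most $6\eta m$ entries of each column. Use the notation of Lemma A.1(c), and put $T_t=\mathbb E_tyy^T$ and $\Gamma=T_1-T_0$. By (3.1), $|\Delta_{jk}|\le\frac\pi2|\Gamma_{jk}|$.

Fix a nonempty $J$ with vertex set $V$ and $v=|V|$. Let $\|\cdot\|_V$ denote the spectral norm of the $V\times V$ submatrix, and put

$$
R=\delta\sqrt{|J|}+\eta\min\{\sqrt{|J|},\,\ell\sqrt v\}\ \ge\ (\delta+\eta)\sqrt v .
$$

It suffices to show that $\Lambda:=\|\Gamma_J\|_F\le C(R+\varepsilon)$. We may assume $\Lambda>0$.

*Step 1: a spectral bound.* We claim that

$$
\|\Delta\|_V\le C(R+\varepsilon). \tag{A.1}
$$

Entrywise multiplication by $T_t$ does not increase $\|\cdot\|_V$, because it is an average of conjugations by diagonal sign matrices. Expand the sine in (3.1) in a power series (compare Wegkamp and Zhao, 2016), and use

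$$
T_1^{\circ k}-T_0^{\circ k}=\sum_{a+b=k-1}T_1^{\circ a}\circ T_0^{\circ b}\circ\Gamma .
$$

This gives $\|\Delta\|_V\le\frac\pi2\cosh(\frac\pi2)\|\Gamma\|_V\le4\|\Gamma\|_V$.

Let $0<\theta\le1$. Choose $u$ supported on $V$ with $\|u\|_2=\theta$ and $|u^T\Gamma u|=\theta^2\|\Gamma\|_V$. The function
$$
\cos(u\cdot y)=\sin\big(\tfrac\pi2y_1^2+y_1\,u\cdot y\big)
$$
is one of the tests in $\rho$. Its averages over $Y_0$ and $Y_1$ differ by at most $12\varepsilon+12\eta\|u\|_1$. Hence

$$
|(\mathbb E_1-\mathbb E_0)\cos(u\cdot y)|\le C(R+\varepsilon).
$$

Now let $h=\cos(u\cdot y)+(u\cdot y)^2/2$ and $a_j=e^{-\mathrm iu_jy_j}\sin u_j$. For $j\ne k$,

$$
\partial_j\partial_kh=\operatorname{Re}\big[u_ju_k-a_ja_k+(1-e^{\mathrm iu\cdot y})a_ja_k\big].
$$

We have $|a_j|\le|u_j|$ and $|a_j-u_j|\le2\theta|u_j|$. The sum in Lemma A.1(c) is therefore at most $C\theta^2(\theta+|u\cdot y|)\|\Delta\|_V$ in absolute value. Since $\mathbb E_t|u\cdot y|\le C\theta$, we obtain

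$$
\tfrac12\theta^2\|\Gamma\|_V\le C(R+\varepsilon)+C\theta^3\|\Gamma\|_V .
$$

Taking $\theta$ to be a small constant proves (A.1).

*Step 2: the effect of the altered cells.* Suppose $\eta>0$. For $u\in\mathbb R^d$ and any set $\mathcal I$ of at most $6\eta m$ rows of $Y_0$ or of $Y_1$, we claim that

$$
\frac1m\sum_{i\in\mathcal I}|u\cdot y^i|\le C(\eta\ell\|u\|_2+\delta\|u\|_1). \tag{A.2}
$$

Take $t=\min\{C\ell\|u\|_2,\|u\|_1\}$ with $C$ large. The left side is at most $6\eta t$ plus the sample average of

$$
(|u\cdot y|-t)_+=(y_1\,u\cdot y-ty_1^2)_++(-y_1\,u\cdot y-ty_1^2)_+ .
$$

By Lemma A.1(a), the expectation of this function is at most $C\eta\|u\|_2$. By the bound on $\rho$ and the homogeneity of $(\cdot)_+$, the sample average exceeds the expectation by at most $C\delta\|u\|_1$. This proves (A.2).

For a new parameter $0<\theta\le1$, define

$$
N=\theta\,\Gamma_J/\Lambda,\qquad Q(y)=\tfrac12y^TNy,\qquad \alpha=\mathbb E_0Q,\qquad \psi=\sin(Q-\alpha).
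$$

Then $|N|_1\le\theta\sqrt{|J|}$ and $\sum_j\|N_j\|_2\le\theta\sqrt v$. Also,

$$
Q(y)-Q(y')=\tfrac12\sum_j(y_j-y'_j)\,N_j\cdot(y+y').
$$

For each $j$, apply (A.2), or the trivial bound $6\eta\|u\|_1$, with $u=N_j$. It follows that the rows which are not bad contribute at most $C\theta R$ to the difference between the averages of $\psi$ over $Y_0$ and $Y_1$. After $\alpha$ is reduced modulo $2\pi$ to $[-\pi,\pi]$, the function $\psi$ is a test in $\rho$. Therefore

$$
|\mathbb E_1\psi-\mathbb E_0\psi|\le12\varepsilon+C\delta+C\theta R. \tag{A.3}
$$

Put $x=Ny$, so that $\partial_jQ=x_j$. Each entry of $T_t$ is monotone in $t$. Together with Lemma A.1, this gives

$$
\mathbb E_1Q-\alpha=\frac{\theta\Lambda}2,\qquad |\mathbb E_tQ-\alpha|\le\frac{\theta\Lambda}2,\qquad \mathbb E_t\|x\|_2^2+\operatorname{Var}_tQ\le C\theta^2. \tag{A.4}
$$

*Step 3: large $\Lambda$.* Suppose that $\Lambda\ge\Lambda_0$ for a large constant $\Lambda_0$, and take $\theta=\pi/\Lambda$. By (A.4),
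$$
\mathbb E_1\psi-\mathbb E_0\psi\ge1-C\theta\ge3/4 .
$$
Since $12\varepsilon<1/4$, (A.3) gives $1/2\le C\delta+CR/\Lambda$. Finally, $\Lambda\le2\sqrt{|J|}$ implies $\delta\le2R/\Lambda$. Hence $\Lambda\le CR$.

*Step 4: bounded $\Lambda$.* Suppose that $\Lambda\le\Lambda_0$. We show that replacing $Q$ by $\psi$ creates almost the same bias under both laws.

Flipping $y_j$ changes $Q$ by $-2y_jx_j$. Flipping both $y_j$ and $y_k$ changes it by $-2y_jx_j-2y_kx_k+4N_{jk}y_jy_k$. With $b_j=e^{-2\mathrm iy_jx_j}$ and $w_j=y_j(1-b_j)/2$, it follows that for $j\ne k$,

$$
\partial_j\partial_ke^{\mathrm iQ}=e^{\mathrm iQ}\Big[w_jw_k+b_jb_k\,\frac{y_jy_k}4\big(e^{4\mathrm iN_{jk}y_jy_k}-1\big)\Big].
$$

The factor multiplying $b_jb_k$ is within $2N_{jk}^2$ of $\mathrm iN_{jk}$. Since $\partial_j\partial_kQ=N_{jk}$, we get

$$
\partial_j\partial_k(\psi-Q)=\operatorname{Im}\big(e^{\mathrm i(Q-\alpha)}w_jw_k\big)+\zeta_{jk},
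$$

where

$$
|\zeta_{jk}|\le|N_{jk}|\big(|Q-\alpha|+2|x_j|+2|x_k|+2|N_{jk}|\big).
$$

Insert this in Lemma A.1(c). The vector $w$ is supported on $V$ and satisfies $|w_j|\le|x_j|$. By (A.4), the first term contributes at most $C\theta^2\|\Delta\|_V$. By (A.4) and $\Lambda\le\Lambda_0$, we have $\mathbb E_t|\zeta_{jk}|\le C\theta|N_{jk}|$. The second term thus contributes at most $C\theta\sum|\Delta_{jk}N_{jk}|\le C\theta^2\Lambda$.

Combining these bounds with (A.1), (A.3) and (A.4),

$$
\tfrac12\theta\Lambda\le12\varepsilon+C\delta+C\theta R+C\theta^2(R+\varepsilon+\Lambda).
$$

Taking $\theta$ to be a small constant gives $\Lambda\le C(R+\varepsilon)$. □

*Proof of Theorem 4.1.* On the event of Lemma A.2, $\rho(\widehat Y,\widehat S)\le\rho(Y^0,\Sigma^0)\le C_0\delta$. Apply Lemma A.3. □

### A.3. Proof of Theorem 4.2

**Lemma A.4.** *Let $y,y'$ be independent sign vectors associated with $\Sigma\in\mathcal S_\tau$. As polynomials in $u$ and in a symmetric matrix $N$ with zero diagonal,*
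$$
\mathbb E(u\cdot y)^p\preceq C\|u\|_2^p,\qquad \mathbb E(y^TNy-y'^TNy')^p\preceq C\|N\|_F^p .
$$

*Proof.* We adapt the Poincaré argument of Kothari, Steinhardt and Steurer (2018), using three facts that follow by factorization.

- A nonnegative binary form is a sum of squares.
- A binary form that is nonnegative on the positive quadrant becomes a sum of squares when two sums of squares are substituted into it.
- If $0\preceq P\preceq P'$, then $P^k\preceq P'^k$.

Let $Q$ be a function on the cube with polynomial values, and put $V_Q=\sum_j(\partial_jQ)^2$. Lemma A.1(b) compares two quadratic forms in the values of $h$, so it also holds with $\preceq$. Apply it to $h=Q^k$. Since $Q(y^{(j)})=Q-2y_j\partial_jQ$, the first two facts give, for any $t>0$,

$$
\sum_j\big(\partial_j(Q^k)\big)^2\preceq C\big(Q^{2k-2}V_Q+V_Q^k\big)\preceq tQ^{2k}+C_tV_Q^k .
$$

With $t$ small, this yields

$$
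\mathbb EQ^{2k}\preceq2(\mathbb EQ^k)^2+C\,\mathbb EV_Q^k. \tag{A.5}
$$

We use (A.5) three times, each time by induction over $k=1,2,4,\dots$

First take $Q=u\cdot y$. Here $\mathbb EQ=0$ and $V_Q=\|u\|_2^2$, which proves the first claim.

Next take $Q=\|Ny\|_2^2$. The first claim gives $0\preceq\mathbb EQ\preceq C\|N\|_F^2$. Also $\partial_jQ=2(N_j\cdot Ny-\|N_j\|_2^2y_j)$, so Lagrange's identity gives $V_Q\preceq8\|N\|_F^2(Q+\|N\|_F^2)$. Hence $\mathbb E\|Ny\|_2^{2k}\preceq C\|N\|_F^{2k}$.

Finally take $Q=y^TNy-y'^TNy'$, regarding $(y,y')$ as the sign vector of $\Sigma\oplus\Sigma$. Here $\mathbb EQ=0$ and $V_Q=4\|Ny\|_2^2+4\|Ny'\|_2^2$, which proves the second claim. □

*Proof of Theorem 4.2.* Let $y^i$ be the rows of $Y^0$, and let $b_i\in\{0,1\}$ mark its exempt rows. We first show that evaluation at $(z,s)=(Y^0,b)$ is feasible.

The budget polynomials are nonnegative at this point. The two empirical moment tensors in (3.4) have at most $d^{2p}$ entries. By bounded differences and a union bound, with probability at least $1-1/d$ all these entries, and those of $\frac1m\sum_iy^iy^{iT}$, are within $K\delta$ of their means. Lemma A.4 bounds the means, so (3.4) holds.

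Now let $\widetilde{\mathbb E}$ be any solution. For polynomials $P$ of degree at most four, put $\|P\|=(\widetilde{\mathbb E}P^p)^{1/p}$. The map $P\mapsto\widetilde{\mathbb E}P^p$ is convex, since its second derivatives are values of $\widetilde{\mathbb E}$ on squares. Thus $\|\cdot\|$ is a seminorm. Repeated use of the Cauchy–Schwarz inequality gives $|\widetilde{\mathbb E}P|\le\|P\|$.

We need a form of Hölder's inequality. Write $\operatorname{avg}$, or a bar, for an average over the row index. Let $e_i$ and $P_i$ have degree at most two, with $e_i$ taking values in $\{0,1\}$. Suppose that $\beta-\bar e$ is a sum of squares plus a nonnegative multiple of a budget polynomial. Then

$$
\|\operatorname{avg}e_iP_i\|\le\beta^{1-1/p}\big(\widetilde{\mathbb E}\operatorname{avg}P_i^p\big)^{1/p}. \tag{A.6}
$$

To see this, put $A_k=\operatorname{avg}e_iP_i^k$ and note that

$$
\beta A_{2k}-A_k^2=(\beta-\bar e)A_{2k}+\tfrac12\operatorname{avg}_{i,i'}e_ie_{i'}(P_i^k-P_{i'}^k)^2 .
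$$

Multiply by the sum of squares $\sum_{a+a'=p/(2k)-1}(\beta A_{2k})^aA_k^{2a'}$. All degrees stay below $8p$, so
$$
\widetilde{\mathbb E}A_k^{p/k}\le\beta^{p/(2k)}\,\widetilde{\mathbb E}A_{2k}^{p/(2k)} .
$$
Chaining over $k=1,2,4,\dots,p/2$ and using $A_p\preceq\operatorname{avg}P_i^p$ proves (A.6).

We apply (A.6) to

$$
e_i=1-(1-b_i)(1-s_i)\quad\text{and}\quad e_{ij}=(1-e_i)\frac{1-z^i_jy^i_j}2,
$$

with $\beta=6\varepsilon$ and $\beta=6\eta$, respectively. The hypothesis follows by summing the inequalities

$$
e_i\le s_i+b_i,\qquad e_{ij}\le(1-s_i)\frac{1-z_j^i\tilde y_j^i}2+(1-b_i)\frac{1-y_j^i\tilde y_j^i}2 .
$$

In each of them the slack is a nonnegative function of at most two Boolean variables, hence the square of a polynomial of degree at most two.

Fix a symmetric $N$ supported on $J$ with $\|N\|_F=1$. Put $Q_i=z^{iT}Nz^i$, $Q_i^0=y^{iT}Ny^i$ and $P=\bar Q-\bar Q^0$. Then

$$
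P=-2\sum_j\operatorname{avg}e_{ij}y_j^i\,N_j\cdot(z^i+y^i)+\operatorname{avg}e_i(Q_i-\bar Q)-\operatorname{avg}e_i(Q_i^0-\bar Q^0)+\bar eP .
$$

By (A.6), $\|\bar eP\|\le(6\varepsilon)^{1-1/p}\|P\|\le\|P\|/2$. By convexity, $\widetilde{\mathbb E}\operatorname{avg}(Q_i-\bar Q)^p$ is at most the left side of the second line of (3.4). Apply (A.6) to the remaining terms, using (3.4) both for $\widetilde{\mathbb E}$ and for $Y^0$. This gives

$$
\begin{aligned}
\|P\|&\le C\eta_p\sum_j\big(\|N_j\|_2+\delta^{1/p}\|N_j\|_1\big)+C\varepsilon_p\big(1+\delta^{1/p}|N|_1\big)\\
&\le C\big(\delta_p\sqrt{|J|}+\eta_p\sqrt{v(J)}+\varepsilon_p\big).
\end{aligned}
$$

Finally, $\widetilde{\mathbb E}P$ is within $K\delta\sqrt{|J|}$ of $\langle N,\widehat T-\mathbb E_{\Sigma^0}yy^T\rangle$. Take the supremum over $N$ and use (3.1). □

### A.4. Proofs of Lemma 4.1 and Corollary 4.1

*Proof of Lemma 4.1.* (a) Let $J_1$ index the entries with $|\Delta_{jk}|>4\max(r_1,r_2)$. The hypothesis gives $\|\Delta_{J_1}\|_F\le\frac12\|\Delta_{J_1}\|_F+r_4$, so $\|\Delta_{J_1}\|_F\le2r_4$. Put the entries with $|\Delta_{jk}|\le4r_1$ into $E$.

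What remains is a symmetric matrix whose nonzero entries have absolute values in $(4r_1,4r_2]$. While it has a nonzero row of Euclidean norm at most $4r_3$, move that row to $A$ and the matching column to $A^T$. Each row is moved at most once.

The support $J_2$ left at the end satisfies
$$
\|\Delta_{J_2}\|_F\ge4\max\{r_1\sqrt{|J_2|},\ r_3\sqrt{v(J_2)}\}.
$$
The hypothesis then gives $\|\Delta_{J_2}\|_F\le2r_4$. Take $B=A$ and $H=\Delta_{J_1}+\Delta_{J_2}$.

(b) The first sentence is immediate from the definition. For the second, note that $\|\Omega\|_2\le\|\Omega\|_1=\|\Omega\|_\infty\le\kappa$. Multiplication by $\Omega$ on either side therefore increases $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and the largest Euclidean row norm by a factor of at most $\kappa$.

(c) Restrict the four summands to the support of $D$. Each then has at most $s$ nonzero entries in every row and column. Consequently $\|E\|_q\le sr_1$, and

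$$
\|A\|_1,\|A\|_\infty\le sr_2,\qquad \|H\|_1,\|H\|_\infty\le\sqrt s\,r_4,\qquad \|H\|_2\le r_4 .
$$

Moreover,
$$
\|Ax\|_2^2\le r_3^2\sum_j\sum_{k:D_{jk}\ne0}x_k^2\le sr_3^2\|x\|_2^2 .
$$
The same bounds hold for $B$. Riesz–Thorin interpolation between $2$ and $1$, or between $2$ and $\infty$, has weight $2\gamma$ on the latter endpoint and gives the first claim. The Frobenius bound follows from the triangle inequality. □

*Proof of Corollary 4.1.* Consider triples $(\Omega,\varepsilon',\eta')$ in which $\Omega\in\mathcal M_1(\kappa,\tau,M)$ and $\varepsilon'\le1/50$, $\eta'\le1$ are nonnegative multiples of $1/n$. Call a triple admissible if some $(\varepsilon',\eta')$-repair $Y$ has $\rho(Y,\Omega^{-1})\le C_0\delta$. Select an admissible triple minimizing the right side of (4.2), evaluated at $(\varepsilon',\eta')$, and output its $\Omega$. If there is none, output $I$.

On the event of Lemma A.2, the true triple, with its levels rounded down, is admissible. The right side of (4.2) is a sum of a constant and increasing functions of the two levels. Its value at $(\varepsilon\vee\varepsilon',\eta\vee\eta')$ is therefore at most twice its value at $(\varepsilon,\eta)$.

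Apply Lemma A.3 at these larger levels. Then apply Lemma 4.1 to
$$
\Omega-\Omega^0=\Omega(\Sigma^0-\Omega^{-1})\Omega^0,
$$
which has degree at most $2M$. □

### A.5. Proof of Theorem 4.4

It suffices to obtain each of the three terms separately. Put $k=\lfloor M/2\rfloor$.

The inverse correlation matrix of $N_d(0,\Theta^{-1})$ is $\Omega^0=D\Theta D$, where $D$ is the diagonal matrix of standard deviations. If $\deg(\Theta)\le M$ and $\|\Theta-I\|_1$ is at most a small constant, then $\|\Omega^0-I\|_1\le C\|\Theta-I\|_1$, so $\Omega^0\in\mathcal M_1(\kappa,\tau,M)$. In both constructions below, $D_{jj}\ge1$.

*The sampling term.* We follow the scheme of Cai, Liu and Zhou (2016), which tests one row at a time against a mixture.

Let $g=\lfloor d/(3k)\rfloor$. Take $k$ groups of $g$ *hubs* and $k$ groups of $2g$ *leaves*. From each hub group to each leaf group, draw an independent uniform injection. Each hub thus receives $k$ leaves, and each leaf is assigned to at most $k$ hubs.

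Activate each hub independently with probability $1/2$, and join the active hubs to their leaves. Let $\Theta$ be $I$ plus $\beta=c\delta$ times the adjacency matrix. Then $\deg(\Theta)\le M$ and $\|\Theta-I\|_1\le k\beta\le c$.

Fix a hub $j$, and condition on the leaves and states of all other hubs. The indicator vector $b$ of the leaves of $j$ selects, independently in each leaf group, one of $g+1$ available leaves uniformly. Let $\Theta_0$ be the precision matrix when $j$ is inactive. When $j$ is active it is $\Theta_b=\Theta_0+\beta(e_jb^T+be_j^T)$, and
$$
\det\Theta_b=(1-[b,b])\det\Theta_0,\qquad [b,b']:=\beta^2b^T\Theta_0^{-1}b' .
$$

Let $L_b$ be the likelihood ratio of $n$ observations under $\Theta_b$ against $\Theta_0$. Gaussian integration gives

$$
\mathbb E_{\Theta_0}L_bL_{b'}=\left(\frac{(1-[b,b])(1-[b',b'])}{1-[b+b',b+b']}\right)^{n/2}\le\exp\big(4n\beta^4k^2+2n\beta^2\,b\cdot w\big).
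$$

Here $w$ is the entrywise absolute value of $\Theta_0^{-1}b'$, so $\|w\|_\infty\le2$ and $\|w\|_1\le2k$.

The assumption $M\log d\le\sqrt n$ gives $4n\beta^4k^2\le c^4$. Convexity gives $e^{2n\beta^2w_l}\le1+w_l(d^{4c^2}-1)/2$. Averaging over independent $b$ and $b'$, the second moment of the mixture likelihood ratio is at most

$$
\exp\big(c^4+(k/g)(d^{4c^2}-1)\big).
$$

Since $k/g\le2d^{-1/3}$, this is at most $2$ for small $c$, uniformly in $d$. The two states of $j$ thus give laws at total variation distance at most $1/2$, and any guess of the state is wrong with probability at least $1/4$. It follows that, with probability at least $1/8$, at least one eighth of the $gk$ guesses are wrong.

Let $u$ be the indicator vector of all leaves, and guess that $j$ is active when $(\widehat\Omega u)_j\ge\beta k/2$. The true value $(\Omega^0u)_j$ is zero for inactive hubs and at least $\beta k$ for active ones. On the event above,

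$$
\|\widehat\Omega-\Omega^0\|_q\ge\frac{\|(\widehat\Omega-\Omega^0)u\|_q}{\|u\|_q}\ge\frac{\beta k}{32}.
$$

Some matrix in the support of the prior therefore gives the term $M\delta$.

*The contamination terms.* We use two laws that the adversary can make indistinguishable, as in Chen, Gao and Ren (2018). Take $h=k$ in the first case of the theorem and $h=1$ in the second.

Under $P_\beta$ there are $h$ independent standard normal hubs and $k$ leaves. Each leaf equals $\beta$ times the sum of the hubs plus independent standard normal noise. All other coordinates are independent standard normal. In particular, $P_0=N_d(0,I)$.

The precision matrix $\Theta$ has hub–leaf entries $-\beta$, hub block $I+k\beta^2\mathbf 1\mathbf 1^T$ and leaf block $I$. Thus $\deg(\Theta)\le M$ and $\|\Theta-I\|_1\le k\beta+(k\beta)^2$. Testing on the indicator vectors of the hubs and of the leaves gives

$$
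\|\Omega^0-I\|_q\ge\beta\,k^{1/2+\gamma}h^{1/2-\gamma}. \tag{A.7}
$$

For the rowwise term, take $\beta=c\varepsilon/\sqrt{kh}$. The Kullback–Leibler divergence of $P_\beta$ from $P_0$ is $kh\beta^2/2$, so their total variation distance is at most $c\varepsilon/2$. By Markov's inequality, samples coupled maximally row by row differ in at most $\varepsilon n$ rows with probability at least $1/2$.

For the cellwise term we may assume $\eta\ge\delta$, since otherwise $M\delta$ dominates it. Take $\beta=c\eta/\sqrt h$. Keep the hubs equal in the two samples and, given the hubs, couple each leaf maximally. A leaf then differs with probability at most $\beta\sqrt h=c\eta$. Since $\eta n\ge\log d$, the Chernoff bound shows that some column has more than $\eta n$ differences with probability at most $d(ec)^{\eta n}\le1/2$.

For both choices the assumptions give $k\beta\le c$, so $\Omega^0$ lies in the class. Let the adversary turn the sample from $P_\beta$ into the coupled sample from $P_0$ whenever the budget allows. With probability at least $1/2$, the estimator then sees the same data under both laws. Under one of them, its error is at least half of (A.7) with probability at least $1/4$. For the two choices of $\beta$, the right side of (A.7) equals $ck^\gamma\varepsilon$ and $ck^{1/2+\gamma}\eta$. □
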